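# Exact and Efficient Characterizations of the Distributions Computed by Autoregressive Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Several classes of transformers correspond to fragments of linear temporal logic. For Boolean weights, Yang et al. (2025) bounded the languages that a fragment generates autoregressively from below and from above by classes of languages recognized by classifiers. We replace these bounds by an exact characterization, for every fragment and for both Boolean and real weights. For every fragment without the *since* operator, including the one associated with fixed-precision softmax transformers, we decide in polynomial time whether the distribution of a given nondeterministic weighted automaton is expressible. With *since*, this problem is PSPACE-hard. With counting, even the lower of the two bounds fails.

## 1 Introduction

A transformer that recognizes a language must answer correctly on every string. A transformer that generates a language need only predict correctly after the prefixes it can produce, but each prediction is a whole distribution. Characterizations of recognizers therefore do not settle the basic question about language models: given a distribution over strings, can a transformer compute it?

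Yang et al. (2025) studied this question through linear temporal logic (LTL). For a set of operators $\mathcal O\subseteq\{\mathbf Y,\mathbf H,\mathbf S\}$, let $\mathrm{Cl}(\mathcal O)$ and $\mathrm{Ar}(\mathcal O)$ be the classes of nonempty languages defined by Boolean classifiers and Boolean autoregressors over $\mathcal O$. Their Theorem 5.6 states that

$$\mathrm{Cl}(\mathcal O)\subseteq \mathrm{Ar}(\mathcal O)\subseteq \mathrm{Cl}(\mathcal O\cup\{\mathbf Y,\mathbf H\}).\tag{1}$$

This determines $\mathrm{Ar}(\mathcal O)$ when $\mathbf Y$ and $\mathbf H$ are both available. It leaves a gap for the other fragments, and it does not cover real weights. Techniques for proving inexpressibility with real weights were left as an open problem.

We close the gap in both semirings. A weighted language is expressible exactly when its automaton of conditional distributions is finite and satisfies a structural condition that depends on the fragment (Theorem 1 and Table 1). For instance, the logic of fixed-precision softmax transformers yields only bigram models that switch their parameters a bounded number of times.

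This automaton can be infinite, or exponentially larger than a nondeterministic description such as a hidden Markov model. The best known upper bound for testing its finiteness is polynomial space (arXiv:2612.22120). Nevertheless, for all five fragments without $\mathbf S$, we decide expressibility from the nondeterministic description in polynomial time (Theorem 2).

| Operators | Associated model | Condition (§4.1) | Deciding expressibility |
|---|---|---|---|
| none | bigram model | $(\mathrm D_1)$ | P |
| $\mathbf Y$ | local attention | $(\mathrm D_k)$ for some $k$ | P |
| $\mathbf H$ | | (Bi) and (St) | P |
| $\mathbf P^<$ | fixed-precision softmax; leftmost-hard attention | (Bi) | P |
| $\mathbf Y,\mathbf H$ | local and global attention | (Loc) | P |
| $\mathbf S$ | | (Cf) and (St) | PSPACE-hard |
| $\mathbf Y,\mathbf S$ | rightmost-hard attention | (Cf) | PSPACE-hard |

*Table 1: The seven fragments. In the last column, the input is a weighted automaton.*

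Sections 2–4 give definitions, and §5 states the results. Section 6 compares them with earlier work. The longer proofs are in the appendices.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet, and let $\mathbb K$ be the Boolean semiring or the nonnegative real semiring. We write sums and products in the usual way in both. A **factor** of a string is a contiguous substring.

A **weighted language** is a function $p:\Sigma^*\to\mathbb K$. It is **normalized** if $\sum_w p(w)=1$, that is, if it is a nonempty language or a probability distribution. For normalized $p$, put $\bar p(u)=\sum_v p(uv)$. A string $u$ is **live** if $\bar p(u)\ne0$. Its **residual** is then the normalized weighted language $p_u(v)=p(uv)/\bar p(u)$.

Strings $u,v$ are **compatible**, written $u\asymp v$, if one of them is not live or $p_u=p_v$. This relation need not be transitive.

## 3 Transformer Language Models

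We use the definitions of Yang et al. (2025). A **state encoder** assigns a state to each prefix of its input. A future-masked transformer is an example, with its output vectors as states.

A **classifier** applies an output function to the last state to obtain a weight. An **autoregressor** $A$ applies an output function to the state after $u$ to obtain weights $\Pr_A(\sigma\mid u)$ for $\sigma\in\Sigma\cup\{\mathrm{EOS}\}$. The weight of completing $u$ by $v$ is

$$A_u(v)=\Big(\prod_{i=1}^{|v|}\Pr\nolimits_A(v_i\mid uv_{<i})\Big)\Pr\nolimits_A(\mathrm{EOS}\mid uv).$$

It is required that $\sum_v A_u(v)=1$ for every $u\in\Sigma^*$. The autoregressor **defines** $p=A_\epsilon$. Summing $p(uv)$ over $v$ gives

$$\bar p(u)=\prod_{i=1}^{|u|}\Pr\nolimits_A(u_i\mid u_{<i}),\qquad\text{and}\qquad p_u=A_u\ \text{ for live }u.\tag{2}$$

## 4 Other Formalisms

### 4.1 Finite Automata

The **residual automaton** of a normalized $p$ has the residuals as its state set $Q$, and $p$ as its initial state. The transition $p_u\cdot\sigma=p_{u\sigma}$ is defined when $u\sigma$ is live. A state $q$ has next-symbol weights

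$$\mathrm{next}(q)(\sigma)=\sum_v q(\sigma v),\qquad \mathrm{next}(q)(\mathrm{EOS})=q(\epsilon).$$

By the chain rule, $q(v)$ is the product of these weights along the path from $q$ labeled $v$, including a final EOS. It is zero if there is no such path.

A **component** is a strongly connected component of this automaton. Let $\Sigma_q$ be the set of symbols that occur in some $w$ with $q\cdot w=q$. We consider the following conditions, each quantified over all states, symbols and strings.

- $(\mathrm D_k)$ If $|s|=k$, then $q\cdot s=q'\cdot s$ whenever both are defined.
- **(St)** $q\cdot\sigma=q\cdot\sigma\sigma$ whenever both are defined.
- **(Bi)** If $y,y'\in\Sigma_q^*$ and $\sigma\in\Sigma$, then $q\cdot y\sigma=q\cdot y'\sigma$ whenever both are defined.
- **(Loc)** If $q,q'$ lie in one component, $w\neq\epsilon$, $q\cdot w=q$ and $q'\cdot w=q'$, then $q=q'$.
- **(Cf)** If $q\cdot w^k=q$ for some $k\ge1$, then $q\cdot w=q$.

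In (Bi), the paths may leave the component of $q$, and $\sigma$ need not belong to $\Sigma_q$.

A **weighted automaton** with $n$ states consists of a row vector $\alpha$, matrices $M_\sigma$ and a column vector $\beta$, all rational. It defines $p(w)=\alpha M_w\beta$. Here and for every other family of matrices, $M_w=M_{w_1}\cdots M_{w_{|w|}}$. Nondeterminism and negative entries are allowed.

### 4.2 Linear Temporal Logic

Formulas are evaluated at positions $0,\dots,|w|$. The atom BOS holds at position $0$, and the atom $\sigma$ holds at $i\geq 1$ if $w_i=\sigma$. Besides Boolean connectives, we use the following operators at position $i$.

- $\mathbf Y\phi$: $i>0$ and $\phi$ holds at $i-1$.
- $\mathbf H\phi$: $\phi$ holds at all $j\le i$.
- $\phi\,\mathbf S\,\psi$: $\psi$ holds at some $j\le i$, and $\phi$ holds at all $j'$ with $j<j'\le i$.
- $\mathbf P^<\phi$: $\phi$ holds at some $j<i$.

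We write $w\models\phi$ for truth at the last position, and $\mathbf P\phi$ for $\neg\mathbf H\neg\phi$. The fragment with operators $\mathcal O$ is $\mathsf{TL}[\mathcal O]$. Note the equivalences

$$\mathbf P\phi\equiv\top\,\mathbf S\,\phi,\qquad \mathbf P\phi\equiv\phi\lor\mathbf P^<\phi,\qquad \mathbf P^<\phi\equiv\mathbf Y\mathbf P\phi.$$

By the first, Table 1 covers every subset of $\{\mathbf Y,\mathbf H,\mathbf S\}$.

A finite tuple of formulas is a state encoder whose states are tuples of truth values. We call $p$ **$\mathcal O$-expressible** if an autoregressor over a tuple of $\mathsf{TL}[\mathcal O]$ formulas defines it.

Our theorems concern these logics. They transfer to transformers through known position-by-position simulations, which assume strict masking and no position embeddings.

- Rightmost-hard attention corresponds to $\mathsf{TL}[\mathbf Y,\mathbf S]$ (Yang et al., 2024; 2025).
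- Leftmost-hard attention corresponds to $\mathsf{TL}[\mathbf P^<]$ (Jerad et al., 2025). So does softmax attention in the fixed-precision model of Li and Cotterell (2025).
- Local attention with window one supplies $\mathbf Y$ (Li and Cotterell, 2026).

Yang et al. (2025) use $\mathsf{TL}[\mathbf H]$ for the second item. It differs from $\mathsf{TL}[\mathbf P^<]$, since only the latter defines $\{aa\}$, so we treat both.

## 5 Expressivity Results

### 5.1 Exact Characterization

**Theorem 1.** *Let $p$ be a normalized weighted language with Boolean or real weights, and let $\mathcal O$ be one of the operator sets in Table 1. Then $p$ is $\mathcal O$-expressible if and only if its residual automaton is finite and satisfies the condition listed for $\mathcal O$.*

*Proof.* See Appendix A. Expressibility amounts to finding finitely many formulas that distinguish every two incompatible strings. We show that each condition is exactly what this requires. ∎

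### 5.2 Real Autoregressors

Theorem 1 does not by itself give an efficient algorithm. For $w\in\{0,1\}^n$, give $w$ weight $1$, give $wc$ weight equal to the binary value of $w$, and normalize. This distribution has a weighted automaton with $O(n)$ states. It is $\{\mathbf P^<\}$-expressible, since its residual automaton is finite and acyclic. But it has at least $2^n$ residuals.

**Theorem 2.** *Consider deciding whether $p$ is $\mathcal O$-expressible, given an alphabet and a weighted automaton that is promised to define a probability distribution $p$.*

*(a) For the five fragments without $\mathbf S$, the problem is solvable in deterministic polynomial time.*

*(b) For the two fragments with $\mathbf S$, it is PSPACE-hard, even for deterministic automata.*

*Proof.* See Appendices B and C. For (a), compatibility is a linear condition in the tensor square of the automaton. The algebra generated by this tensor square has polynomially many simple quotients. We give one linear-algebraic test for each, and prove that together they are necessary and sufficient. The residual automaton is never built. ∎

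When the residual automaton is finite, inexpressibility survives approximation.

**Corollary 3.** *Suppose a distribution has a finite residual automaton that violates the condition for $\mathcal O$. Let $\delta$ be the least total variation distance between two distinct distributions of the form $\mathrm{next}(q)$. Then every $\mathsf{TL}[\mathcal O]$ autoregressor has next-symbol error at least $\delta/2$ after some live prefix.*

*Proof.* By Theorem 1 and Lemma 6 in Appendix A, there are live $u,v$ with $p_u\ne p_v$ that satisfy the same subformulas of the encoder. By the chain rule, for some $s$ both $us$ and $vs$ are live and $\mathrm{next}(p_{us})\ne\mathrm{next}(p_{vs})$. The autoregressor makes the same prediction after both. ∎

In a strongly connected residual automaton, (Bi) is equivalent to $(\mathrm D_1)$. So among such distributions, $\mathsf{TL}[\mathbf P^<]$ expresses only the bigram models.

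For example, over $\{a,b\}$, stop with probability $1/2$ after a prefix ending in $bb$ and with probability $1/3$ otherwise, and split the remaining probability evenly. The three residuals form one component and violate $(\mathrm D_1)$. Every $\mathsf{TL}[\mathbf P^<]$ autoregressor therefore errs by at least $1/12$ somewhere. The support is $\{a,b\}^*$, so no argument about supports could show this.

### 5.3 Boolean Classifiers and Autoregressors

For $\{\mathbf Y,\mathbf H\}$ and $\{\mathbf Y,\mathbf S\}$, the three classes in (1) coincide. In every other case, neither bound is exact.

**Corollary 4.** *For $\mathcal O=\emptyset$, $\{\mathbf Y\}$, $\{\mathbf H\}$, $\{\mathbf P^<\}$ and $\{\mathbf S\}$, both inclusions in (1) hold and are strict.*

*Proof.* Only $\{\mathbf P^<\}$ is not covered by (1). For it, the first inclusion follows from Lemma 6, and the second from $\mathbf P^<\phi\equiv\mathbf{YP}\phi$.

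The language $(ab)^*$ satisfies $(\mathrm D_1)$, so it belongs to every $\mathrm{Ar}(\mathcal O)$. By Lemmas 7 and 8 in Appendix A, a classifier in any of the five fragments confuses one of the following pairs, for large $m$:

$$ab\text{ and }abb,\qquad (ab)^m\text{ and }b(ab)^m,\qquad (ab)^mab\text{ and }(ab)^mb.$$

The languages $(aab)^*$ and $a^*ba^*$ satisfy (Loc), so they belong to $\mathrm{Ar}(\{\mathbf Y,\mathbf H\})=\mathrm{Cl}(\{\mathbf Y,\mathbf H\})$. The first violates (St) and (Bi). The second violates every $(\mathrm D_k)$. ∎

### 5.4 Temporal Logic with Counting

The logic $\mathsf{TL}[\#]$, or C-RASP, has symbol atoms, Boolean connectives, and linear inequalities in terms $\#[\phi]$. Such a term counts the positions so far that satisfy $\phi$. Yang et al. (2025) describe its autoregressors as more expressive than its classifiers. This does not hold as an inclusion of classes.

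**Proposition 5.** *Some nonempty language defined by a $\mathsf{TL}[\#]$ classifier of depth two is not the support of any $\mathsf{TL}[\#]$ autoregressor.*

*Proof.* Take a counter machine for which halting on input $n$ is undecidable (Minsky, 1967). Add a new initial state with a two-transition cycle $aa'$ that increments the input counter once, and a transition $b$ that starts the machine. Subdivide any self-loops. Let $\Sigma$ be the set of transitions. For each control state $q$ and counter $c$, put

$$n_q=[q\text{ is initial}]+\#[\text{enters }q]-\#[\text{leaves }q],\qquad v_c=\#[\text{increments }c]-\#[\text{decrements }c].$$

Let $\mathrm{ok}$ say that all these terms are nonnegative, and that $v_c=0$ if the current symbol is a successful zero test of $c$. By induction on length, $\mathrm{ok}$ holds at every position exactly when the string is a run. In that case $n_q$ indicates the current state and $v_c$ is the value of $c$. Hence $\#[\neg\mathrm{ok}]=0\land n_{\mathrm{halt}}=1$ defines the halting runs.

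The prefix $(aa')^nb$ is live exactly when the machine halts on $n$. But by (2), liveness is decidable for any autoregressor over a finite tuple of formulas. ∎

Conversely, the strings avoiding $bb$ form a language satisfying $(\mathrm D_1)$ that no $\mathsf{TL}[\#]$ classifier defines (Yang et al., 2026b, Example 43, where the result is credited to Krebs). So the two classes are incomparable.

## 6 Related Work

The closest work is that of Yang et al. (2025). The last row of Theorem 1 is essentially their equivalence with counter-free automata. We also reuse their automaton of subformulas and their examples $(ab)^*$ and $(aab)^*$, which already give several cases of Corollary 4. Li and Cotterell (2025) show that fixed-precision transformers simulate the language models of partially ordered automata. Condition (Bi) is strictly more permissive, and is also necessary.

For classifiers, (Loc) is the forbidden pattern of Li and Cotterell (2026), and partially ordered automata go back to Brzozowski and Fich (1980). Lemma 6 turns expressibility into a separation problem, of the kind studied for $\mathcal R$-trivial languages by Almeida et al. (2008). Our handling of repeated symbols follows Peled and Wilke (1997). Residual automata are standard, as is the rank test for finite Markov order behind the first two rows. The main new parts are the characterizations for $\mathbf H$, $\mathbf P^<$ and $\mathbf S$, and the algorithms for $\mathbf H$, $\mathbf P^<$ and $\{\mathbf Y,\mathbf H\}$.

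Finiteness of the residual automaton is the determinizability problem for weighted automata. Bell and Smertnig (2023) proved it decidable. It is in PSPACE for polynomially ambiguous automata (Jecker et al., 2024) and in general (arXiv:2612.22120). Our algorithm does not use these results.

Proposition 5 is related to the undecidability of emptiness for C-RASP (Yang et al., 2026a). The idea that hard prefix problems obstruct autoregression appears in Lin et al. (2021).

## 7 Discussion

Theorem 1 gives a complete method for proving inexpressibility in these fragments: exhibit either infinitely many residuals or a violated condition. Theorem 2 shows that, unless P = PSPACE, expressibility is efficiently decidable exactly for the fragments without $\mathbf S$.

With $\mathbf S$, decidability follows from Theorem 1 and the algorithm of Bell and Smertnig, but we have not proved an upper bound matching Theorem 2(b). Position embeddings and chain of thought are not covered. Corollary 3 concerns worst-case prefixes, and it would be useful to know how the average error decreases with model size.

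## References

- J. Almeida, J. C. Costa and M. Zeitoun (2008). Pointlike sets with respect to R and J. *J. Pure Appl. Algebra* 212.
- J. P. Bell and D. Smertnig (2023). Computing the linear hull: Deciding Deterministic? and Unambiguous? for weighted automata over fields. *LICS*.
- J. A. Brzozowski and F. E. Fich (1980). Languages of $\mathcal R$-trivial monoids. *J. Comput. Syst. Sci.* 20.
- S. Cho and D. T. Huynh (1991). Finite-automaton aperiodicity is PSPACE-complete. *Theoret. Comput. Sci.* 88.
- *Deciding determinizability and unambiguizability of $\mathbb Q$-weighted automata in polynomial space* (2026). arXiv:2612.22120.
- K. Friedl and L. Rónyai (1985). Polynomial time solutions of some problems in computational algebra. *STOC*.
- I. Jecker, F. Mazowiecki and D. Purser (2024). Determinisation and unambiguisation of polynomially-ambiguous rational weighted automata. *LICS*.
- S. Jerad, A. Svete, J. Li and R. Cotterell (2025). Unique hard attention: A tale of two sides. *ACL*.
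- J. Li and R. Cotterell (2025). Characterizing the expressivity of transformer language models. arXiv:2505.23623.
- J. Li and R. Cotterell (2026). Characterizing the expressivity of local attention in transformers. arXiv:2605.00768.
- C.-C. Lin, A. Jaech, X. Li, M. R. Gormley and J. Eisner (2021). Limitations of autoregressive models and their alternatives. *NAACL*.
- M. Minsky (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.
- D. Peled and T. Wilke (1997). Stutter-invariant temporal properties are expressible without the next-time operator. *Inform. Process. Lett.* 63.
- M. P. Schützenberger (1961). On the definition of a family of automata. *Inform. Control* 4.
- W.-G. Tzeng (1992). A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM J. Comput.* 21.
- A. Yang, D. Chiang and D. Angluin (2024). Masked hard-attention transformers recognize exactly the star-free languages. *NeurIPS*.
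- A. Yang, A. Svete, J. Li, A. W. Lin, J. Rawski, R. Cotterell and D. Chiang (2025). Probability distributions computed by autoregressive transformers. arXiv:2510.27118.
- A. Yang, P. Bergsträßer, G. Zetzsche, D. Chiang and A. W. Lin (2026a). Length generalization bounds for transformers. arXiv:2603.02238.
- A. Yang, B. Veseli, C. Barloy, M. Cadilhac, A. Krebs, C. Paperman, H. Straubing and M. Hahn (2026b). Algebraic decomposition theory for transformer length generalization. arXiv:2608.13433.

## A Proof of Theorem 1

### A.1 Types

Throughout, $\Phi$ is a finite set of formulas closed under subformulas. The **type** of $u$ is $\{\phi\in\Phi:u\models\phi\}$, and $u\equiv_\Phi v$ means that $u$ and $v$ have the same type. By induction on formulas, the type of $u\sigma$ is determined by $\sigma$ and the type of $u$. So $u\equiv_\Phi v$ implies $us\equiv_\Phi vs$.

**Lemma 6.** *A normalized $p$ is $\mathcal O$-expressible if and only if there is $\Phi\subseteq\mathsf{TL}[\mathcal O]$ such that $u\equiv_\Phi v$ implies $u\asymp v$. In that case $p$ has finitely many residuals.*

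*Proof.* If $A$ defines $p$, let $\Phi$ consist of the subformulas of its encoder. Then $A_u$ depends only on the type of $u$, and (2) applies.

Conversely, use $\Phi$ as the encoder. On the type of a live string $u$, output $\mathrm{next}(p_u)$, which is well defined by hypothesis. On all other states, put weight one on EOS and zero elsewhere. If $v$ has the type of a live $u$, then $A_v=A_u=p_u$ by the chain rule. Otherwise $A_v$ is concentrated on $\epsilon$. Thus every $A_v$ is normalized, and $A_\epsilon=p$.

Finally, there are at most as many residuals as types. ∎

### A.2 Necessity

**Lemma 7.** *Let $\Phi\subseteq\mathsf{TL}[\mathcal O]$.*

1. *If $\mathcal O\subseteq\{\mathbf Y\}$ and $|s|$ exceeds the nesting depth of $\mathbf Y$, then $us\equiv_\Phi vs$.*
2. *If $\mathcal O\subseteq\{\mathbf H,\mathbf S\}$, then $u\sigma\equiv_\Phi u\sigma\sigma$.*
3. *For all sufficiently large $j$, $uw^j\equiv_\Phi uw^{j+1}$.*

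*Proof.* Part 1 is immediate. For part 2, express $\mathbf H$ by $\mathbf S$ and use induction on formulas. At each position, the value of $\phi\,\mathbf S\,\psi$ is updated by the map $x\mapsto\psi\lor(\phi\land x)$. This map is idempotent, and by induction it is the same at the last two positions. Part 3 is the classical aperiodicity of LTL (see Yang et al., 2025, Theorem 5.1). ∎

With Lemma 6, parts 1 and 2 give the necessity of $(\mathrm D_1)$, $(\mathrm D_k)$ and (St) where they are listed. For (Cf), suppose $p_u\cdot w^k=p_u$. Then all strings $uw^j$ are live, and we apply part 3 with $j$ a multiple of $k$.

For (Bi) and (Loc) we use an intermediate condition, which is also the basis of the algorithm. Let $k,m\ge1$ and $\ell\ge0$. A **$(k,\ell,m)$-pair** consists of two strings

$$u\,w_1\cdots w_m\,y\,s\,\sigma\qquad\text{and}\qquad u\,w_1\cdots w_m\,y'\,s\,\sigma.\tag{3}$$

Here $\sigma\in\Sigma$ and $|s|\ge\ell$. Each block $w_i$ is a string of length at least $k$ that contains every length-$k$ factor of $w_1\cdots w_mys$ and of $w_1\cdots w_my's$. We say that $p$ satisfies $\mathrm{Blk}(k,\ell,m)$ if the two strings of every such pair are compatible.

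**Lemma 8.** *Let $\Phi\subseteq\mathsf{TL}[\mathbf Y,\mathbf P^<]$ have operator depth less than $m$ and $\mathbf Y$-depth less than $k$. Then the two strings of a $(k,k-1,m)$-pair have the same type.*

*Proof.* Let $I_d$ be the set of positions, in either string, to the right of $uw_1\cdots w_d$. We prove the following by induction on formulas. If $\phi$ has operator depth at most $d<m$ and $\mathbf Y$-depth $e<k$, then its truth value on $I_{d+1}$ is a function of the last $e+1$ symbols read, and this function is the same for both strings.

Atoms and connectives are immediate. For $\mathbf Y\psi$, the predecessor of a position in $I_{d+1}$ lies in $I_d$.

For $\mathbf P^<\psi$, suppose first that $\psi$ holds at a nonfinal position of $I_d$. The $k$ symbols ending there also occur in $w_{d+1}$. By induction, $\psi$ holds at the end of that occurrence, so $\mathbf P^<\psi$ holds throughout $I_{d+1}$. Otherwise, $\mathbf P^<\psi$ holds at a position of $I_{d+1}$ exactly when $\psi$ holds somewhere in the common prefix $uw_1\cdots w_d$, including position $0$. In both cases its value is constant on $I_{d+1}$.

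The two final positions lie in $I_m$ and share their last $k$ symbols, which proves the lemma. ∎

By Lemma 6, $\{\mathbf P^<\}$-expressibility implies $\mathrm{Blk}(1,0,m)$ for some $m$, and hence so does $\{\mathbf H\}$-expressibility. Likewise, $\{\mathbf Y,\mathbf H\}$-expressibility implies $\mathrm{Blk}(k,\ell,m)$ for some $k,\ell,m$. The next lemma completes the proof of necessity.

**Lemma 9.** *If $p$ satisfies $\mathrm{Blk}(k,\ell,m)$, then its residual automaton is finite and satisfies (Loc). If also $k=1$ and $\ell=0$, it satisfies (Bi).*

*Proof.* Consider the live strings whose prefixes have pairwise distinct residuals. They form a finitely branching tree that contains a shortest representative of every residual. If there are infinitely many residuals, König's lemma gives an infinite branch.

Remove a prefix $u$ from this branch so that every length-$k$ factor of the remainder occurs infinitely often. Cut consecutive blocks $w_1,\dots,w_m$ from the start of the remainder, each containing all these factors. Some string $s\sigma$ of length $\ell+1$ occurs twice after the blocks. The prefixes ending at these two occurrences form a $(k,\ell,m)$-pair with distinct residuals, a contradiction.

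For (Loc), suppose $q=p_u$, $q\cdot x=q'$ and $q'\cdot x'=q$, and let a nonempty string $e$ fix both states. Replacing $e$ by a power, assume $|e|>\max(k,\ell)$. Put $w=eexex'e$, which fixes $q$. Every length-$k$ factor of $w^me$ or $w^mxe$ lies in $ee$, $exe$ or $ex'e$, and hence in $w$. Therefore $uw^me\asymp uw^mxe$, which says that $q=q'$.

For (Bi), there is nothing to prove if $\Sigma_q$ is empty. Otherwise choose $w$ that fixes $q=p_u$ and contains every symbol of $\Sigma_q$. Then $uw^my\sigma$ and $uw^my'\sigma$ form a $(1,0,m)$-pair. ∎

### A.3 Sufficiency

Assume that the residual automaton is finite. By Lemma 6, it suffices to give finitely many formulas whose values determine the residual of each live string.

**The fragments $\emptyset$ and $\{\mathbf Y\}$.** Under $(\mathrm D_k)$, take $\mathbf Y^j\sigma$ and $\mathbf Y^j\mathrm{BOS}$ for $0\le j<k$ and $\sigma\in\Sigma$.

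**The fragment $\{\mathbf Y,\mathbf S\}$.** Send all undefined transitions to a sink. By (Cf), the resulting automaton is counter-free. Each state of a counter-free automaton is defined by an LTL formula (Yang et al., 2025, Theorem 5.1, based on theorems of Schützenberger, McNaughton–Papert and Kamp).

**A construction for the next two cases.** Consider a finite rooted tree in which each nonroot node $\nu$ has a *trigger* formula $\theta_\nu$, and the triggers of siblings are mutually exclusive. A token enters the root at position $0$. At each later position it moves to the child whose trigger holds there, if there is one. Define $\mathrm{in}_{\mathrm{root}}=\mathrm{BOS}$ and

$$\mathrm{at}_\nu=\mathbf P^<\mathrm{in}_\nu\land\neg\mathbf P^<\Big(\mathbf P^<\mathrm{in}_\nu\land\bigvee_{\nu'}\theta_{\nu'}\Big),\qquad \mathrm{in}_{\nu'}=\mathrm{at}_\nu\land\theta_{\nu'},$$

where $\nu'$ ranges over the children of $\nu$. By induction down the tree, $\mathrm{in}_\nu$ holds exactly where the token enters $\nu$. Also, $\mathrm{at}_\nu$ holds at $i$ exactly when the token is on $\nu$ at $i-1$.

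**The fragment $\{\mathbf P^<\}$.** Label the root with the initial state. A node labeled $q$ has one child for each $\sigma\notin\Sigma_q$ such that $q\cdot y\sigma$ is defined for some $y\in\Sigma_q^*$. The child has trigger $\sigma$ and label $q\cdot y\sigma$, which is independent of $y$ by (Bi). This state cannot reach $q$, since $\sigma\notin\Sigma_q$. So the tree is finite.

On a live string, induction shows that the automaton is in state $q$ when the token enters a node labeled $q$, and that only symbols of $\Sigma_q$ are read while the token stays there. Suppose the string satisfies $\mathrm{at}_\nu$, where $\nu$ has label $q$, and ends in $\sigma$. Then its residual is $q\cdot y\sigma$ for some $y\in\Sigma_q^*$. By (Bi), this is determined by $\nu$ and $\sigma$. The empty string is identified by BOS.

**The fragment $\{\mathbf Y,\mathbf H\}$.** Let $r=|Q|^2$. Condition (Loc) implies:

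> (†) Two paths inside one component with the same label, of length at least $r$, end in the same state.

Otherwise the two paths would be in different states at every step, and some pair of states would repeat, contradicting (Loc).

Label the nodes by pairs $(q,j)$ with $0\le j\le r$, and label the root $(p,0)$. The number $j$ counts steps inside the current component, up to $r$.

- If $j<r$, there is a child with trigger $\sigma$ whenever $q\cdot\sigma$ is defined. Its label is $(q\cdot\sigma,j+1)$ if this transition stays in the component, and $(q\cdot\sigma,0)$ otherwise.
- If $j=r$, let $C$ be the component of $q$. Each $s\in\Sigma^r$ that labels a path inside $C$ determines an end state $q_s$, by (†). Whenever $q_s\cdot\sigma$ is defined and lies outside $C$, there is a child $(q_s\cdot\sigma,0)$. Its trigger says that the last $r+1$ symbols are $s\sigma$.

Along a branch, the component changes irreversibly at least once every $r+1$ edges, so the tree is finite. On a live string, the token leaves a node $(q,j)$ with $j<r$ at the next symbol, and the state while it is there is $q$. While it is on a node $(q,r)$, the state is $q_s$, where $s$ consists of the last $r$ symbols. Both statements follow by induction on the position.

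Hence the formulas $\mathrm{at}_\nu$ and the last $r+1$ symbols determine the residual. All of these can be written in $\mathsf{TL}[\mathbf Y,\mathbf H]$.

**The fragments $\{\mathbf H\}$ and $\{\mathbf S\}$.** Let $\mathrm{red}(u)$ replace each maximal run of equal symbols in $u$ by one symbol. By (St) and induction on length, if $u$ is live then $\mathrm{red}(u)$ is live and has the same residual.

Define a translation $\phi\mapsto\phi^\circ$ that fixes atoms, commutes with connectives and $\mathbf S$, and satisfies

$$(\mathbf Y\psi)^\circ=\bigvee_{\sigma\in\Sigma}\Big(\sigma\land\big(\sigma\,\mathbf S\,(\neg\sigma\land\psi^\circ)\big)\Big),\qquad (\mathbf P^<\psi)^\circ=\bigvee_{\tau\in\Sigma\cup\{\mathrm{BOS}\}}\mathbf P\big(\neg\tau\land\mathbf P(\tau\land\psi^\circ)\big).$$

Regard position $0$ as a run of its own. The first formula inspects the previous run, and the second inspects all earlier runs. By induction, $\phi^\circ$ holds at a position of $u$ exactly when $\phi$ holds at the corresponding position of $\mathrm{red}(u)$.

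The translation sends $\mathsf{TL}[\mathbf P^<]$ into $\mathsf{TL}[\mathbf H]$, and $\mathsf{TL}[\mathbf Y,\mathbf S]$ into $\mathsf{TL}[\mathbf S]$. Apply it to the formulas already obtained from (Bi) and (Cf), respectively. Their values on a live $u$ determine $p_{\mathrm{red}(u)}=p_u$. This completes the proof of Theorem 1. ∎

## B Proof of Theorem 2(a)

### B.1 Tools

Matrices act on row vectors, and modules are right modules. We use three known polynomial-time algorithms over $\mathbb Q$.

1. **Minimization** (Schützenberger, 1961). A weighted automaton can be replaced by an equivalent one in which the vectors $\alpha M_u$ span $\mathbb Q^n$, and so do the vectors $M_v\beta$.
2. **Span computation** (as in Tzeng, 1992). Given square matrices and a finite automaton over their index set, one can find accepted strings whose products form a basis of the span of all accepted products. One keeps a basis for each state and extends products by one symbol until no span grows. All strings used have polynomial length.
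3. **Simple quotients** (Friedl and Rónyai, 1985). Given a basis of a matrix algebra $\mathcal A$, one can compute its radical and decompose $\mathcal A/\mathrm{Rad}\,\mathcal A$ into simple algebras $\mathcal A_j$. This gives the projections $\pi_j:\mathcal A\to\mathcal A_j$.

For $d\times d$ matrices $R_\sigma$, the spaces $\mathrm{span}\{R_s:|s|\ge i\}$ decrease with $i$, and each determines the next. Hence:

> (‡) These spaces are equal for all $i\ge d^2$.

The same argument for sums of row spaces shows that if all long products vanish, then all products of length $d$ vanish. Apply this to second exterior powers. If all long products of $d\times d$ matrices have rank at most one, then so do all products of length at least $d^2$. This property can be tested by span computation.

### B.2 Compatibility Is Linear

Minimize the input, and put $x_u=\alpha M_u$. The vectors $x_u$ satisfy the same linear relations as the nonnegative functions $v\mapsto p(uv)$. So $u$ is live exactly when $x_u\ne0$, and $u\asymp v$ exactly when $x_u,x_v$ are linearly dependent. With $\Lambda$ the matrix of the map $a\otimes b\mapsto a\otimes b-b\otimes a$, we get

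$$u\asymp v\iff(x_u\otimes x_v)\Lambda=0.\tag{4}$$

Let $T_w=M_w\otimes M_w$ and $U=\mathrm{span}\{x_u\otimes x_u:u\in\Sigma^*\}$. Every $T_w$ preserves $U$.

Condition $(\mathrm D_k)$ says that $M_s$ has rank at most one whenever $|s|=k$, and it implies that there are finitely many residuals. By §B.1, this settles the fragments $\emptyset$ and $\{\mathbf Y\}$.

Condition (St) says that $U(M_\sigma\otimes M_{\sigma\sigma})\Lambda=0$ for all $\sigma$, which can be tested on a basis of $U$. By Theorem 1, the case $\{\mathbf H\}$ therefore reduces to $\{\mathbf P^<\}$. It remains to treat $\{\mathbf P^<\}$ and $\{\mathbf Y,\mathbf H\}$.

### B.3 The Algorithm

Let $\mathcal A$ be the unital algebra generated by the restrictions of the $T_\sigma$ to $U$. Compute its simple quotients $\pi_j:\mathcal A\to\mathcal A_j$. Since $\mathcal A$ acts faithfully on $U$, the composition factors of $U$ are, up to isomorphism, exactly the simple modules of the $\mathcal A_j$. Put

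$$L_j=\{w:\pi_j(T_w)\ne0\}.$$

This language is closed under taking factors. It is also **transitive**: if $w,w'\in L_j$, then $wxw'\in L_j$ for some $x$. This holds because $a\mathcal A_ja'\ne0$ for nonzero elements $a,a'$ of a simple algebra.

Call $j$ **active** if $L_j$ contains a nonempty string. Then $L_j$ contains arbitrarily long strings. The algorithm performs the following two steps for every active $j$, and accepts if neither step ever rejects.

**Step 1: choose guard matrices $G_\sigma$.**

- For $\{\mathbf P^<\}$, set $h=\ell=0$. Let $G_\sigma$ be the scalar $1$ if $\sigma\in L_j$, and $0$ otherwise.
- For $\{\mathbf Y,\mathbf H\}$, set $h=n^4$ and $\ell=n^{12}$. By span computation, find $e\in L_j$ with $|e|\ge h$. Let $G_\sigma$ be the matrix of right multiplication by $\pi_j(T_\sigma)$ on the right ideal $\pi_j(T_e)\mathcal A_j$. Reject unless this ideal has dimension at most $n^2$ and every $G_w$ with $|w|\ge h$ has rank at most one.

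In the second case the guard is a faithful representation of $\mathcal A_j$, because $\mathcal A_j$ is simple. So $G_w\ne0$ exactly when $w\in L_j$. In both cases, $w\in L_j$ implies $G_w\ne0$. Put $k=2h+1$.

**Step 2: solve a linear system.** Let $b=\sum_t c_t\,t$ be a formal rational linear combination of strings. Call $b$ **good** if

$$\sum_t c_t\,\big[zT_t(M_{ys\sigma}\otimes M_{y's\sigma})\Lambda\big]\otimes G_{tys}\otimes G_{ty's}=0\tag{5}$$

for all $z\in U$, all $\sigma\in\Sigma$, and all strings $y,y',s$ with $|s|\ge\ell$. For a single string $t$, this says that $utys\sigma\asymp uty's\sigma$ for every $u$, whenever the two guards are nonzero. Define

$$\Theta(b)=\sum_t c_t\,\pi_j(T_t)\otimes G_t\otimes G_t.$$

Reject unless, for every string $w$ with $|w|\ge k$, there is a good $b$ with $\Theta(b)=\Theta(w)$.

**Running time.** Put $\rho_t=T_t\otimes G_t\otimes G_t$, a matrix of dimension at most $n^6$. Both $\Theta(b)$ and the left side of (5) depend linearly on $\sum_tc_t\rho_t$. We may therefore restrict $t$ to polynomially many strings whose matrices $\rho_t$ span all the others.

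The left side of (5) is also linear in $z$ and in

$$(M_y\otimes I\otimes G_y\otimes I)\,(I\otimes M_{y'}\otimes I\otimes G_{y'})\,\rho_s.$$

Span computation gives a basis for these products with $|s|\ge\ell$. Goodness is thus a linear system of polynomial size in the coefficients $c_t$. Step 2 asks whether the image of its solution space under $\Theta$ contains $\mathrm{span}\{\Theta(w):|w|\ge k\}$. This takes polynomial time.

### B.4 Soundness

**Lemma 10.** *If the algorithm accepts, then $p$ satisfies $\mathrm{Blk}(k,\ell,m)$ for some $m\le n^2$.*

*Proof.* First we record a property of the guards. Suppose $G_e$ has rank one, $G_{xe}\ne0$ and $G_{ex'}\ne0$. Writing $G_e$ as a column times a row shows that $G_{xex'}\ne0$. Apply this repeatedly with $|e|=h$. It follows that a string of length at least $k$ has nonzero guard whenever all its length-$k$ factors do.

Take a composition series $U=U_0\supset U_1\supset\dots\supset U_m=0$, and a $(k,\ell,m)$-pair as in (3). For $0\le i\le m$, put

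$$y_i=w_{i+1}\cdots w_my,\qquad y_i'=w_{i+1}\cdots w_my',\qquad Z_i=(M_{y_is\sigma}\otimes M_{y_i's\sigma})\Lambda.$$

Then $Z_{i-1}=T_{w_i}Z_i$. We prove $U_iZ_i=0$ by downward induction on $i$. The case $i=m$ is trivial.

Assume $U_iZ_i=0$, and let $z\in U_{i-1}$. Choose $j$ so that $U_{i-1}/U_i$ is a simple $\mathcal A_j$-module. Then $\ker\pi_j$ maps $U_{i-1}$ into $U_i$. If $w_i\notin L_j$, we get $zT_{w_i}\in U_i$, and so $zZ_{i-1}=0$.

Otherwise $j$ is active and $G_{w_i}\ne0$. Every length-$k$ factor of $w_iy_is$ or $w_iy_i's$ occurs in $w_i$, so both strings have nonzero guard. Choose linear functionals $f,f'$ on matrices with

$$f(G_{w_iy_is})=f'(G_{w_iy_i's})=1.$$

By Step 2 there is a good $b=\sum_tc_t\,t$ with $\Theta(b)=\Theta(w_i)$. Put

$$a=\sum_tc_t\,f(G_{ty_is})\,f'(G_{ty_i's})\,T_t.$$

In the equation $\Theta(b)=\Theta(w_i)$, apply $X\mapsto f(XG_{y_is})$ and $X\mapsto f'(XG_{y_i's})$ to the two guard factors. This gives $\pi_j(a)=\pi_j(T_{w_i})$, and so $z(T_{w_i}-a)\in U_i$.

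In (5), take $y_i,y_i'$ for $y,y'$, and apply $f,f'$ to the guard factors. This gives $zaZ_i=0$. Consequently,

$$zZ_{i-1}=z(T_{w_i}-a)Z_i+zaZ_i=0.$$

This completes the induction. In particular $(x_u\otimes x_u)Z_0=0$, so the pair is compatible by (4). ∎

For $\{\mathbf P^<\}$ we have $k=1$ and $\ell=0$. In both cases, Lemma 9 and Theorem 1 now show that $p$ is expressible in the fragment being tested.

### B.5 Completeness

**Lemma 11.** *If $p$ is expressible in the fragment being tested, then the algorithm accepts.*

*Proof.* Fix an active $j$.

*Step 1 does not reject.* Only $\{\mathbf Y,\mathbf H\}$ needs an argument. For each residual $q$, choose $u$ with $p_u=q$ and put $x_q=x_u$. If $q\cdot\sigma$ is defined, then $x_qM_\sigma=\lambda_{q,\sigma}x_{q\cdot\sigma}$ for some rational $\lambda_{q,\sigma}$. Otherwise $x_qM_\sigma=0$.

Let $\sigma$ act on $\mathbb Q^Q$ by sending the basis vector $[q]$ to $\lambda_{q,\sigma}^2[q\cdot\sigma]$, or to zero if the transition is undefined. Then $[q]\mapsto x_q\otimes x_q$ is a surjection onto $U$ that commutes with the action of each symbol.

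Ordering the components topologically gives a chain of invariant subspaces of $\mathbb Q^Q$. Its successive quotients are the spaces $\mathbb Q^C$, one for each component $C$. By (†), all long strings act on $\mathbb Q^C$ with rank at most one.

The simple module $F$ of $\mathcal A_j$ is a composition factor of $U$. By the Jordan–Hölder theorem it is a subquotient of some $\mathbb Q^C$, so long strings act on $F$ with rank at most one. Since $\dim F\le n^2$, §B.1 shows that this holds for all strings of length at least $h=n^4$.

In particular, the chosen string $e$ acts on $F$ as a nonzero column times a nonzero row $\xi$. As $\mathcal A_j$ acts faithfully on $F$, the map $\pi_j(T_e)a\mapsto\xi a$ is an isomorphism from $\pi_j(T_e)\mathcal A_j$ onto $\xi\mathcal A_j=F$. Both checks of Step 1 therefore succeed.

*Some $t_0\in L_j$ has the property that every string containing it is good.* By §A.2, $p$ satisfies some $\mathrm{Blk}(k',\ell',m')$, with $k'=1$ and $\ell'=0$ in the case of $\{\mathbf P^<\}$. In both cases, every string of length $k'$ with nonzero guard belongs to $L_j$. By transitivity, there is $t_0=w_1\cdots w_{m'}\in L_j$ in which each block contains all these strings.

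Let $t=xt_0x'$ and $|s|\ge\ell'$. If $G_{tys}$ and $G_{ty's}$ are both nonzero, then $utys\sigma$ and $uty's\sigma$ form a $(k',\ell',m')$-pair for every $u$. By (4), equation (5) holds for $b=t$ and $z=x_u\otimes x_u$, and hence for all $z\in U$. If either guard vanishes, (5) holds trivially.

For $\{\mathbf P^<\}$ this shows that $t$ is good, since $\ell=\ell'$. For $\{\mathbf Y,\mathbf H\}$, the left side of (5) is linear in $\rho_s$. By (‡), its vanishing for all long $s$ implies its vanishing for all $|s|\ge n^{12}=\ell$. So $t$ is good in this case too.

*Step 2 does not reject.* For $\{\mathbf P^<\}$, we have $\Theta(t)=\pi_j(T_t)$ for every string $t$. The elements $\Theta(xt_0x')$ span a nonzero two-sided ideal of $\mathcal A_j$, which must be all of $\mathcal A_j$. Linear combinations of good strings are good, so the test succeeds.

For $\{\mathbf Y,\mathbf H\}$, let $|w|\ge k$. If $w\notin L_j$, take $b=0$. Otherwise write $w=vv'$ with $|v|,|v'|\ge h$. By transitivity, there is a string $t=vxt_0x'v'$ in $L_j$, and it is good. The matrices $G_v$ and $G_{v'}$ have rank one, so $G_t=\lambda G_w$ for some $\lambda\ne0$. Faithfulness of the guard gives $\pi_j(T_t)=\lambda\pi_j(T_w)$. Hence $b=\lambda^{-3}t$ is good and satisfies $\Theta(b)=\Theta(w)$. ∎

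This completes the proof of Theorem 2(a).

## C Proof of Theorem 2(b)

Deciding whether a minimal DFA is counter-free is PSPACE-complete (Cho and Huynh, 1991). Given such a DFA over $\Gamma$, let $\chi(d)\in\{0,1\}$ indicate whether its state $d$ accepts. We build a deterministic probabilistic automaton over $\Gamma\cup\{\diamond,0,1\}$, where the last three symbols are new. It has the same initial state as the DFA.

- In state $d$, emit a uniformly chosen symbol of $\Gamma\cup\{\chi(d)\}$. On $\gamma\in\Gamma$, move to a new state $\widehat{d\cdot\gamma}$. On $\chi(d)$, move to a state that emits only EOS.
- In state $\hat d$, emit $\diamond$ and move to $d$.

This process stops with probability one. By minimality of the DFA, distinct states generate distinct supports, so the reachable part is the residual automaton. No live string has two equal adjacent symbols, so (St) holds vacuously.

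Suppose $q\cdot w^k=q$ with $w\ne\epsilon$ and $k\ge2$. Then either $q=d$ and $w=\gamma_1{\diamond}\cdots\gamma_r{\diamond}$, or $q=\hat d$ and $w={\diamond}\gamma_1\cdots{\diamond}\gamma_r$. In both cases, $w$ acts on the underlying DFA state as $\gamma_1\cdots\gamma_r$ does. Conversely, every cycle of the DFA lifts in the first way. So (Cf) holds exactly when the DFA is counter-free.

By Theorem 1, this is equivalent both to $\{\mathbf S\}$-expressibility and to $\{\mathbf Y,\mathbf S\}$-expressibility. ∎
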